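# Globally convex maximization and absolutely summing norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A globally convex function need not attain its maximum at an extreme point. Hu, Klee and Larman measured the discrepancy by a constant $\rho(E)$ of the underlying $d$-dimensional normed space $E$. We ask what feature of the norm this constant measures, and show that it is the 1-summing constant $\pi_1(E)$: for every $E$,
$$\tfrac1{10}\,\pi_1(E)\le\rho(E)\le\tfrac{2d}{d+1}\,\pi_1(E),$$
and the second factor is best possible for each $d$. A version for operators characterizes the absolutely summing ones. It also shows that an upper semicontinuous function on a compact convex set, if $\delta$-convex for the $\ell_1$ norm, has a maximizer within Euclidean distance $\sqrt2\,\delta$ of an extreme point, whatever the dimension. Two questions of Hu, Klee and Larman about the infimum of their ratio are answered affirmatively.

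**Key words.** globally convex, maximum, extreme point, absolutely summing, zonotope

**AMS subject classifications.** 52A21, 52A40, 47B10, 46B07, 90C26

**Introduction.** Let $\delta>0$. Following Hu, Klee and Larman [HKL], call a real function $\varphi$ on a convex subset $C$ of a normed space *$\delta$-convex* if
$$\varphi(y)\le\lambda\varphi(x)+(1-\lambda)\varphi(z)$$
whenever $x,z\in C$, $0<\lambda<1$, and the point $y=\lambda x+(1-\lambda)z$ is at distance at least $\delta/2$ from both $x$ and $z$. If this is required only for $\lambda=\frac12$, then $\varphi$ is *midpoint $\delta$-convex*.

For such functions, the principle that a maximum occurs at an extreme point survives only approximately. What one finds directly is a maximizer $c$ for which $\mu(C,c)$, the greatest half-length of a segment in $C$ centered at $c$, is small. What one wants is that $\xi(C,c)$, the distance from $c$ to the set $C_e$ of extreme points, be small. The price of passing from one to the other in a finite-dimensional normed space $E$ is
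$$\rho(E)=\sup\,\xi(C,c)/\mu(C,c),$$
the supremum being over compact convex sets $C\subset E$ and their nonextreme points $c$. (The sets in [HKL] are line-free closed convex sets with interior. By Lemmas 5.1 and 5.5 there, the supremum is the same.)

It is shown in [HKL] that $\rho(E)\le d=\dim E$, that $\rho(E)\ge d-1$ for the max norm, and that $\rho(E)$ has order $\sqrt d$ for the Euclidean norm. Estimates for the other $\ell_p$ norms are asked for. The subject was continued in [Ph1] [Ph2] [AH], among other papers, but we know of no further estimates of $\rho(E)$.

Our question is whether $\rho(E)$ is a new invariant or a familiar one in disguise. For vectors $x_1,\dots,x_n$, put
$$M(x_1,\dots,x_n)=\max_{\pm}\Big\|\sum\pm x_i\Big\|=\max_{|s_i|\le1}\Big\|\sum s_ix_i\Big\|=\max_{\|f\|\le1}\sum|f(x_i)|,$$
where $f$ ranges over linear functionals. The *1-summing norm* $\pi_1(T)$ of an operator $T$ is the least $\kappa\in[0,\infty]$ such that
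$$\sum\|Tx_i\|\le\kappa\,M(x_1,\dots,x_n)\tag{1}$$
for all finite families, and $T$ is *absolutely summing* if $\pi_1(T)<\infty$ (see [DJT]). For the identity of $E$ one writes $\pi_1(E)$. Our main result, Theorem 3.3, gives
$$\frac1{10}\,\pi_1(E)\le\rho(E)\le\frac{2d}{d+1}\,\pi_1(E)\tag{2}$$
for every $d$-dimensional $E$. The upper bound is attained for each $d$. We do not claim that $\frac1{10}$ is best possible.

Through (2), the known values of $\pi_1$ become available. Thus $\rho(E)\ge\sqrt d/10$ for every norm, and the $\ell_p$ norm has $\rho$ of order $d^{\max\{1/2,\,1-1/p\}}$. The proof also allows $\delta$ to be measured in one norm and the error in another. The loss is then governed by the 1-summing norm of an operator, and it can be independent of the dimension.

The upper bound in (2) is elementary. The obstacle to the lower bound is that our examples are simplices, with only $d+1$ vertices, whereas (1) involves arbitrarily many vectors. We need to know that $d$ vectors suffice in (1), up to a constant. For the 2-summing norm this is a theorem of Tomczak-Jaegermann [TJ]. For the 1-summing norm, Szarek [S2] showed that order $d\log d$ vectors suffice (see also [JS]), and Ambrus and Grundbacher [AG] study the convergence as the number of vectors grows. We prove that $d$ vectors lose at most a factor 5.

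The device used for this, following the volume of a convex set as segments are added and subtracted, comes from the work of Reis and Rothvoss [RR] on approximating zonotopes by $O(d)$ segments. With an unspecified constant in place of 5, the statement can also be deduced from their theorem. Our proof is direct and self-contained.

The paper is arranged thus: 1. Chords and signed sums; 2. Selecting $d$ segments; 3. Estimation of $\rho(T)$; 4. Maxima; 5. Particular norms; 6. The infimum of $\rho(C,\cdot)$.

## 1. Chords and signed sums

Through Section 5 we use the following conventions.

STANDING HYPOTHESES: $X$ is a real Banach space, $T$ is a nonzero bounded linear operator from $X$ into a normed space, and $C$ is a nonempty compact convex subset of $X$. The letter $E$ denotes a normed space of finite dimension $d\ge1$.

For $c\in C$ define
$$\xi_T(C,c)=\inf\{\|T(x-c)\|:x\in C_e\},\qquad \mu(C,c)=\max\{\|u\|:c\pm u\in C\}.$$
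Let $\rho(T)$ be the supremum of $\xi_T(C,c)/\mu(C,c)$ over all $C$ and all $c\in C\setminus C_e$. When $T$ is the identity of $E$, this is $\rho(E)$.

A third quantity fits the problem more closely than $\mu$ does. Put
$$\eta(C,c)=\max\{2t\|y-c\|:\ y,z\in C,\ 0\le t\le1,\ ty+(1-t)z=c\}.$$
If $c$ divides the segment $[y,z]$ into parts of positive lengths $\alpha$ and $\beta$, then $2t\|y-c\|=2\alpha\beta/(\alpha+\beta)$. So $\eta$ maximizes the harmonic mean of the two parts, while $\mu$ maximizes the smaller part. Consequently
$$\mu(C,c)\le\eta(C,c)\le2\mu(C,c).\tag{3}$$

**1.1 LEMMA.** *The function $\xi_T(C,\cdot)$ is continuous, and $\mu(C,\cdot)$ and $\eta(C,\cdot)$ are upper semicontinuous.*

*Proof.* The first function is Lipschitz with constant $\|T\|$. For $\eta$, let $c_k\to c$ and choose maximizing triples $(y_k,z_k,t_k)$. By compactness, each subsequence of these has a further subsequence converging to a triple that is admissible for $c$. The same argument with $t_k=\frac12$ applies to $\mu$. □

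**1.2 LEMMA.** *Suppose that $c=\sum_{i=0}^n\lambda_iv_i$, where $v_i\in C$, $\lambda_i>0$ and $\sum\lambda_i=1$. Put $x_i=\lambda_i(v_i-c)$.*

(i) *For each set $I$ of indices, with $\theta=\sum_{i\in I}\lambda_i$,*
$$\Big\|\sum_{i\in I}x_i\Big\|\le\max\{\theta,1-\theta\}\,\mu(C,c).$$

(ii) $M(x_0,\dots,x_n)\le\eta(C,c)$.

(iii) *Equality holds in* (ii) *if $C$ is a simplex with vertices $v_0,\dots,v_n$.*

*Proof.* We may take $c=0$, so that $\sum x_i=0$. Let $u=\sum_{i\in I}x_i$. The signed sum whose plus signs are on $I$ equals $2u$. If $\theta$ is 0 or 1, then $u=0$. Otherwise
$$y=u/\theta\qquad\text{and}\qquad z=-u/(1-\theta)$$
are convex combinations of the $v_i$, and $\theta y+(1-\theta)z=0$. Hence $\mu(C,0)\ge\min\{\|y\|,\|z\|\}$ and $\eta(C,0)\ge2\|u\|$. This proves (i) and (ii).

For (iii), let $ty+(1-t)z=0$, where $y$ and $z$ have barycentric coordinates $\alpha_i$ and $\beta_i$. Then $t\alpha_i+(1-t)\beta_i=\lambda_i$, and
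$$2ty=ty-(1-t)z=\sum\big(t\alpha_i-(1-t)\beta_i\big)v_i.$$
The coefficient of $v_i$ is at most $\lambda_i$ in absolute value, so $2t\|y\|\le M(x_0,\dots,x_n)$. □

## 2. Selecting $d$ segments

In this section $V$ denotes volume in a Euclidean space of dimension $k\ge1$. For a compact convex set $K$ and a vector $v$, let
$$K\ominus v=\{x:x+[-v,v]\subset K\}.$$
Let $p(K,v)$ be $2|v|$ times the $(k-1)$-dimensional volume of the orthogonal projection of $K$ along $v$, with $p(K,0)=0$.

**2.1 LEMMA.** *Let $K$ be a compact convex set with interior, and let $Z=\sum\lambda_i[-v_i,v_i]$ with $\lambda_i\ge0$. Then for each vector $v$ and each $t\ge0$,*
$$V(K\ominus v)\ge V(K)-p(K,v),\qquad V(K+tZ)\ge V(K)+t\sum\lambda_i\,p(K,v_i).$$

*Proof.* Passing to $K\ominus v$ shortens each chord parallel to $v$ by at most $2|v|$, and adding $s[-v,v]$ lengthens each such chord by $2s|v|$. Fubini's theorem gives the first inequality, and also
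$$V(K+s[-v,v])=V(K)+s\,p(K,v).$$
For the second inequality, add the segments $t\lambda_i[-v_i,v_i]$ one at a time and note that $p$ is monotone in its first argument. □

The next proof uses the volume idea of [RR]. Its alternation of two kinds of step resembles the barrier method of [BSS].

**2.2 THEOREM.** *Let $v_1,\dots,v_n\in\mathbb R^d$, let $\lambda_i>0$ with $\sum\lambda_i=1$, and put $Z=\sum\lambda_i[-v_i,v_i]$. Then there are $w_1,\dots,w_d\in\{v_1,\dots,v_n\}$, not necessarily distinct, such that*
$$[-w_1,w_1]+\dots+[-w_d,w_d]\subset5d\,Z.$$

*Proof.* We work in the span of the $v_i$. Its dimension $k$ is at most $d$ and may be assumed positive. Start with $K=\frac{3d}2Z$ and repeat the following step.

(a) If $p(K,v_i)\le\frac23V(K)$ for some $i$, select one such $v_i$ and replace $K$ by $K\ominus v_i$.

(b) Otherwise replace $K$ by $K+\frac1{100}Z$.

By Lemma 2.1, a step (a) multiplies $V(K)$ by at least $\frac13$, and a step (b) multiplies it by at least $\frac{151}{150}$. So $K$ remains a compact convex set with interior. It also remains symmetric about the origin, and hence contains the origin.

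Suppose that $w_1,\dots,w_j$ have been selected and that there have been $m$ steps of type (b). Then
$$K+[-w_1,w_1]+\dots+[-w_j,w_j]\subset\Big(\frac{3d}2+\frac m{100}\Big)Z.\tag{4}$$
Indeed, this holds at the start. A step (a) preserves it because $(K\ominus v)+[-v,v]\subset K$, and a step (b) adds $\frac1{100}Z$ to both sides.

Stop as soon as $j=d$ or $m=350d$. If $j=d$, the conclusion follows from (4). If $m=350d$, then $K\subset5dZ$, whence
$$\Big(\frac{3d}2\Big)^k\,3^{-d}\Big(\frac{151}{150}\Big)^{350d}\le(5d)^k.$$
Since $k\le d$, this gives $(151/150)^{350}\le10$. But
$$350\log\frac{151}{150}>\frac{350}{151}>2.31>\log10,$$
so the second alternative does not occur. □

The factor $5d$ cannot be lowered below $2d-1$. To see this, take the standard basis with weights proportional to $d,1,\dots,1$.

**2.3 COROLLARY.** *If $T$ is defined on $E$ and $0<r<\pi_1(T)$, there are $w_1,\dots,w_d\in E$ with*
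$$\|Tw_j\|=1\quad\text{for all }j,\qquad M(w_1,\dots,w_d)\le5d/r.$$
*In particular, restricting* (1) *to $d$ vectors lowers the best constant by a factor of at most 5.*

*Proof.* Choose $x_1,\dots,x_n$ with $M(x_1,\dots,x_n)\le1$ and $A=\sum\|Tx_i\|>r$, discarding any for which $Tx_i=0$. Apply Theorem 2.2 to
$$v_i=x_i/\|Tx_i\|,\qquad\lambda_i=\|Tx_i\|/A.$$
The set $Z=A^{-1}\sum[-x_i,x_i]$ lies in the ball of radius $1/A$, so each signed sum of the $w_j$ has norm at most $5d/A$. □

## 3. Estimation of $\rho(T)$

**3.1 THEOREM.** *If $T$ is absolutely summing, then for each $c\in C$,*
$$\xi_T(C,c)\le\pi_1(T)\,\eta(C,c)\le2\pi_1(T)\,\mu(C,c).$$

*Proof.* Suppose first that $c=\sum\lambda_iv_i$ is a convex combination of extreme points. By (1) and Lemma 1.2(ii),
$$\xi_T(C,c)\le\sum\lambda_i\|T(v_i-c)\|\le\pi_1(T)\,\eta(C,c).$$
Such points $c$ are dense in $C$ by the Krein–Milman theorem, so Lemma 1.1 extends the inequality to all of $C$. The second inequality follows from (3). □

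The displayed estimate shows more than is stated. However $c$ is written as a finite mixture of extreme points, the average error obeys the same bound.

**3.2 LEMMA.** *Suppose that $1\le n\le\dim X$, that $x_0,\dots,x_n\in X$ have sum 0, and that*
$$\sum\|Tx_i\|>r\,M(x_0,\dots,x_n)$$
*for some $r>0$. Then there is an $n$-simplex $S\subset X$ having 0 as a nonextreme point, with*
$$\xi_T(S,0)>r\,\eta(S,0)\ge r\,\mu(S,0).$$

*Proof.* The hypothesis persists when $x_1,\dots,x_n$ are perturbed slightly and $x_0$ is redefined as the negative of their sum. Since $n\le\dim X$ and $T\ne0$, we may therefore assume that $x_1,\dots,x_n$ are linearly independent and that $Tx_i\neq0$ for $0\le i\le n$. Put
$$A=\sum\|Tx_i\|,\qquad\lambda_i=\|Tx_i\|/A,\qquad v_i=x_i/\lambda_i.$$
Up to multiples, the only linear relation among the $v_i$ is $\sum\lambda_iv_i=0$. Its coefficients have sum 1, so the $v_i$ are the vertices of an $n$-simplex $S$, and 0 is relatively interior to $S$.

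Each vertex has $\|Tv_i\|=A$, so $\xi_T(S,0)=A$. By Lemma 1.2(iii), $\eta(S,0)=M(x_0,\dots,x_n)$. □

**3.3 THEOREM.** *If $T$ is defined on a $d$-dimensional space $E$, then*
$$\tfrac1{10}\,\pi_1(T)\le\rho(T)\le2\pi_1(T).$$
*For the identity operator,*
$$\rho(E)\le\frac{2d}{d+1}\,\pi_1(E),$$
*and for each $d$ there is a space in which equality holds.*

*Proof.* The bound $\rho(T)\le2\pi_1(T)$ is contained in Theorem 3.1.

For the lower bound, let $0<r<\pi_1(T)$. Take $w_1,\dots,w_d$ from Corollary 2.3 and put $w_0=-\sum_{j\ge1}w_j$. Then
$$\sum_{j=0}^d\|Tw_j\|\ge d,\qquad M(w_0,\dots,w_d)\le2M(w_1,\dots,w_d)\le10d/r.$$
By Lemma 3.2, $\rho(T)\ge r/10$. Now let $r$ increase to $\pi_1(T)$.

We turn to the identity. After a translation and a dilation, it suffices to bound $\mu=\mu(C,0)$ from below when $0\in C$ and $\xi(C,0)=1$. By Carathéodory's theorem, 0 is a convex combination of at most $d+1$ extreme points. These have norm at least 1, so their normalizations lie in $C$. Thus there are at most $d+1$ points $v_i$ and weights $\lambda_i$ with
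$$v_i\in C,\qquad\|v_i\|=1,\qquad\lambda_i>0,\qquad\sum\lambda_i=1,\qquad\sum\lambda_iv_i=0.\tag{5}$$

Let $x_i=\lambda_iv_i$, and let $M$ be the greatest norm of a signed sum of the $x_i$. Then $M/2$ is the greatest norm of a subset sum. Choose a set $I$ that attains it. Passing to the complement if necessary, we may assume that $\theta=\sum_{i\in I}\lambda_i\le\frac12$. Comparison with singletons and the triangle inequality give
$$\frac1{d+1}\le\max\lambda_i\le\frac M2\le\theta.$$
By (1) and Lemma 1.2(i),
$$1=\sum\|x_i\|\le\pi_1(E)M\le2(1-\theta)\,\pi_1(E)\,\mu\le\frac{2d}{d+1}\,\pi_1(E)\,\mu.$$

Finally, let $E$ consist of the points of $\mathbb R^{d+1}$ whose coordinates sum to 0, with the max norm. By Theorem 5.4 of [HKL], $\rho(E)=d$. Every $x\in E$ satisfies $\|x\|\le\frac12\sum_j|x(j)|$, and the $d+1$ coordinate functionals have norm at most 1. Hence $\pi_1(E)\le(d+1)/2$, and equality holds in the bound just proved. □

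In infinite dimensions there is room for simplices with any number of vertices, and the first inequality of Theorem 3.1 becomes exact.

**3.4 THEOREM.** *If $X$ is infinite-dimensional, then*
$$\pi_1(T)=\sup\frac{\xi_T(C,c)}{\eta(C,c)},$$
*where the supremum is over all $C$ and all nonextreme $c\in C$. Hence $\pi_1(T)\le\rho(T)\le2\pi_1(T)$, and $\rho(T)$ is finite if and only if $T$ is absolutely summing.*

*Proof.* Theorem 3.1 bounds the supremum by $\pi_1(T)$. Conversely, suppose that $\sum\|Tx_i\|>rM(x_1,\dots,x_n)$ with $r>0$. Adjoining $-x_1,\dots,-x_n$ doubles both sides and produces a family with sum 0, to which Lemma 3.2 applies. The remaining assertions follow from (3). □

## 4. Maxima

We now check that $\rho(T)$ is exactly the loss in maximization. The two parts of the next theorem are adaptations of Theorem 4.3 of [HKL] and of the example following it.

**4.1 THEOREM.** (i) *Suppose that $T$ is absolutely summing, and that $\varphi$ is upper semicontinuous and midpoint $\delta$-convex on $C$. Then there are a maximizer $q$ of $\varphi$ and an extreme point $x$ of $C$ with*
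$$\|T(x-q)\|<\tfrac12\delta\rho(T)\le\delta\pi_1(T).$$

(ii) *For any $T$ and any $r$ with $0<r<\frac12\delta\rho(T)$, some compact convex set $C\subset X$ carries a continuous $\delta$-convex function whose only maximizer $q$ has $\xi_T(C,q)>r$.*

*Proof.* (i) The set $Q$ of maximizers is nonempty and compact. Let $q$ be an extreme point of its closed convex hull. By Milman's converse of the Krein–Milman theorem, $q\in Q$.

If $q\pm u\in C$ and $\|u\|\ge\delta/2$, then midpoint $\delta$-convexity forces both $q+u$ and $q-u$ into $Q$, which is impossible. Thus $\mu(C,q)<\delta/2$. The assertion now follows from the definition of $\rho(T)$ and Theorem 3.1.

(ii) After a dilation, there are $C$ and $q$ with $\xi_T(C,q)>r$ and $\mu(C,q)<\delta/2$. By Lemma 1.1 there is an $\epsilon>0$ such that $\mu(C,y)<\delta/2$ whenever $y\in C$ and $\|y-q\|\le\epsilon$. Put
$$\varphi(y)=\max\{0,\ \epsilon-\|y-q\|\}.$$
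If $y$ is the middle point of a triple in the definition of $\delta$-convexity, then $\mu(C,y)\ge\delta/2$, and so $\varphi(y)=0$. Since $\varphi\ge0$, the required inequality holds. □

Thus an error bound that is uniform over all compact convex domains exists precisely when $T$ is absolutely summing. Here is the most familiar instance.

**4.2 COROLLARY.** *Let $C$ be a compact convex subset of $\ell_1$ or of $\mathbb R^d$. Let $\varphi$ be upper semicontinuous on $C$ and midpoint $\delta$-convex for the $\ell_1$ norm. Then some maximizer of $\varphi$ is at Euclidean distance less than $\sqrt2\,\delta$ from an extreme point of $C$.*

*Proof.* Let $\varepsilon$ be a sequence of independent uniform random signs. Khinchin's inequality, with Szarek's constant [S1], states that
$$\|x\|_2\le\sqrt2\;\mathbb E|\langle\varepsilon,x\rangle|.\tag{6}$$
Each $\varepsilon$ is a functional of norm 1 for the $\ell_1$ norm. Summing (6) over a family shows that the inclusion of $\ell_1$ in $\ell_2$ has 1-summing norm at most $\sqrt2$, and likewise in $\mathbb R^d$. Apply Theorem 4.1(i). □

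More generally, Grothendieck's theorem gives $\pi_1(T)\le K_G\|T\|$ for every operator from $\ell_1$ to a Hilbert space, where $K_G$ is an absolute constant [DJT]. So Theorem 4.1(i) applies to all such operators.

## 5. Particular norms

Two classical facts will be used (see [GG] and [DJT]). First, $\pi_1(E)\ge\sqrt d$ for every $E$. Second, suppose that $E$ has *enough symmetries*, meaning that only scalar operators commute with all of its linear isometries. Then $\pi_1(E)\lambda(E)=d$, where $\lambda(E)$ is the absolute projection constant. Theorem 3.3 therefore has the following consequence.

**5.1 COROLLARY.** *For every $E$, $\rho(E)\ge\sqrt d/10$. If $E$ has enough symmetries, then*
$$\frac d{10\lambda(E)}\le\rho(E)\le\frac{2d}{\lambda(E)}.$$

So no norm improves on the Euclidean one by more than a constant factor. We next consider $\mathbb R^d_p$, that is, $\mathbb R^d$ with the $\ell_p$ norm. The order of its 1-summing constant goes back to Gordon [Go].

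**5.2 THEOREM.** *Let $1\le p\le\infty$ and $a=\max\{\frac12,1-\frac1p\}$. Then*
$$\tfrac1{10}\,d^a\le\rho(\mathbb R^d_p)\le2\sqrt2\,d^a.$$
*For fixed $p$ with $2\le p<\infty$, the ratio $\rho(\mathbb R^d_p)/d^{1-1/p}$ tends to 1 as $d\to\infty$.*

*Proof.* We have $\|x\|_p\le\max\{1,d^{1/p-1/2}\}\|x\|_2$, and each sign vector has dual norm $d^{1-1/p}$. Hence (6) gives $\pi_1(\mathbb R^d_p)\le\sqrt2\,d^a$. The standard basis shows that $\pi_1(\mathbb R_p^d)\ge d^{1-1/p}$, and we also have $\pi_1(\mathbb R_p^d)\ge\sqrt d$. The first assertion now follows from Theorem 3.3.

Let $2\le p<\infty$ and $d\ge2$. At the centroid of the convex hull of the standard basis, $\xi\ge1-1/d$ and $\mu\le d^{1/p-1}$. Thus
$$\rho(\mathbb R^d_p)\ge(1-1/d)\,d^{1-1/p}.$$

For the reverse estimate, normalize as in (5), and put $\mu=\mu(C,0)$ and $b=(d+1)^{1/p-1}$. Since $b\to0$, it suffices to prove that
$$\mu\ge b/(1+\sqrt{pb}).$$
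We may assume that $\mu<b$. Applied to singletons, Lemma 1.2(i) gives $\lambda_i\le\mu<b$, so $\sum\lambda_i^2\le b$. Applied to the set of plus signs, it gives
$$\Big\|\sum\varepsilon_i\lambda_iv_i\Big\|_p\le\Big(1+\Big|\sum\varepsilon_i\lambda_i\Big|\Big)\mu\tag{7}$$
for every choice of signs.

Take $L_p$ norms in (7) with respect to uniform random signs. By the upper Khinchin inequality, the right side contributes at most $(1+\sqrt{pb})\mu$. For the left side, apply in each coordinate the inequalities
$$\mathbb E\Big|\sum\varepsilon_it_i\Big|^p\ge\Big(\sum t_i^2\Big)^{p/2}\ge\sum|t_i|^p.$$
They show that its $L_p$ norm is at least $(\sum\lambda_i^p)^{1/p}$. This is at least $b$, because there are at most $d+1$ weights and their sum is 1. □

For $1\le p<2$ we have determined the order but not the asymptotic constant.

The next result says that the bound $\rho(E)\le d$ has the correct order exactly when $E$ contains a good copy of a max-norm space of proportional dimension. The extraction argument is a standard one; compare [AM].

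**5.3 COROLLARY.** *Each $E$ has a subspace of some dimension $k\ge\rho(E)/80$ whose Banach–Mazur distance from $\mathbb R^k_\infty$ is at most $20d/\rho(E)$. Conversely, if $E$ has a subspace within distance $D$ of $\mathbb R^k_\infty$, then $\rho(E)\ge k/(10D)$.*

*Proof.* By Corollary 2.3, compactness and Theorem 3.3, there are unit vectors $w_1,\dots,w_d$ with
$$1\le M=M(w_1,\dots,w_d)\le5d/\pi_1(E)\le10d/\rho(E).$$
Choose functionals $f_i$ of norm 1 with $f_i(w_i)=1$. Then $\sum_j|f_i(w_j)|\le M$ for each $i$.

Retain each index independently with probability $1/(4M)$. Call a retained index $i$ *good* if the sum of $|f_i(w_j)|$ over the other retained indices $j$ is at most $\frac12$. By Markov's inequality, a retained index is good with conditional probability at least $\frac12$. Hence some outcome has a set $J$ of at least $d/(8M)$ good indices. For scalars $(t_j)_{j\in J}$, evaluating the functional $f_i$ that belongs to a largest $|t_i|$ gives
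$$\tfrac12\max|t_j|\le\Big\|\sum_{j\in J}t_jw_j\Big\|\le M\max|t_j|.$$
This proves the first assertion.

Under the converse hypothesis there are $k$ vectors of norm at least 1 whose signed sums have norm at most $D$. So $\pi_1(E)\ge k/D$, and Theorem 3.3 applies. □

## 6. The infimum of $\rho(C,\cdot)$

In this section $C$ is a *body* in $E$ in the sense of [HKL]: closed, convex, line-free and with nonempty interior, but possibly unbounded. For nonextreme $c$ write $\rho(C,c)=\xi(C,c)/\mu(C,c)$, and let $m(C)$ be the infimum of this function.

At the end of Section 3 of [HKL] it is asked whether the condition $m(C)>0$ implies that $C_e$ is finite, and whether it implies that the infimum is attained. Both implications hold.

For $p\in C_e$, let $K_p=\bigcup_{t>0}t(C-p)$. This convex cone contains no line, because $p$ is extreme. Put
$$m_p=\inf\Big\{\frac{\|u+v\|}{\|u-v\|}:u,v\in K_p,\ u\ne v\Big\}.$$
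Taking $v=0$ shows that $m_p\le1$.

**6.1 LEMMA.** *$m(C)=\inf\{m_p:p\in C_e\}$. Moreover, for $p\in C_e$ and distinct $u,v\in K_p$, there is a nonextreme $c\in C$ with $\rho(C,c)\le\|u+v\|/\|u-v\|$.*

*Proof.* Scale $u$ and $v$ by a common factor so that $p+u$ and $p+v$ lie in $C$. Their midpoint $c$ has the stated property.

Conversely, let $[y,z]$ be a longest segment in $C$ centered at a nonextreme point $c$, and let $p\in C_e$. With $u=y-p$ and $v=z-p$,
$$\frac{\|c-p\|}{\mu(C,c)}=\frac{\|u+v\|}{\|u-v\|}\ge m_p.$$
Take the infimum over $p$. □

**6.2 THEOREM.** *A body $C\subset E$ has $m(C)>0$ if and only if $C_e$ is finite. In that case the infimum $m=m(C)$ is attained, and*
$$|C_e|\le(2+2/m)^d.$$

*Proof.* Suppose that $m>0$, and let $B^*$ be the dual unit ball. For $p\in C_e$, let $D_p$ be the set of members of $B^*$ that are nonnegative on $K_p$. We claim that
$$\frac{2m}{1+m}B^*\subset D_p-D_p.\tag{8}$$
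The argument is that of the Grosberg–Krein duality between normal and generating cones [GK].

Let $\|f\|\le m$. By Lemma 6.1, $f(u-v)\le\|u+v\|$ for all $u,v\in K_p$. Hence the function
$$h(w)=\inf\{\|w+u+v\|-f(u-v):u,v\in K_p\}$$
satisfies $-\|w\|\le h(w)\le\|w\|$, and it is sublinear. By the Hahn–Banach theorem there is a linear $g\le h$, and then $\|g\|\le1$.

For $u\in K_p$ we have both $h(-u)\le-f(u)$ and $h(-u)\le f(u)$, so $g(u)\ge|f(u)|$. Therefore $g+f$ and $g-f$ belong to $(1+m)D_p$. Their difference is $2f$, which proves (8).

The Rogers–Shephard inequality [RS] states that $V(D-D)\le\binom{2d}dV(D)$ for compact convex sets $D$ with interior in dimension $d$. With (8), it gives
$$V(D_p)\ge4^{-d}\Big(\frac{2m}{1+m}\Big)^dV(B^*).$$
Each member of $D_p$ attains its minimum over $C$ at $p$. So for $p\ne p'$, the intersection $D_p\cap D_{p'}$ lies in the hyperplane $\{f:f(p-p')=0\}$. Since all of the sets $D_p$ lie in $B^*$, there are at most $(2+2/m)^d$ of them.

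Now suppose that $C_e$ is finite. By Klee's theorem [K], $C=P+R$, where $P$ is the convex hull of $C_e$ and $R$ is the closed recession cone of $C$. Thus $K_p=L_p+R$, where $L_p$ is the polyhedral cone generated by $P-p$. Because $K_p$ contains no line, $L_p\cap(-R)=\{0\}$. A sum of two closed convex cones with this property is closed, so $K_p$ is closed.

It follows that $m_p$ is the minimum of $\|u+v\|$ on the nonempty compact set
$$\{(u,v)\in K_p\times K_p:\ \|u-v\|=1,\ \|u+v\|\le1\}.$$
This minimum is positive, again because $K_p$ contains no line. There are only finitely many $p$, so Lemma 6.1 shows that $m(C)$ is positive and is attained. □

## REFERENCES

[AG] G. Ambrus and F. Grundbacher, *Large signed sums and the polarization constant of convex bodies*, arXiv:2502.13752.

[AH] P. T. An and N. N. Hai, *δ-convexity in normed linear spaces*, Numer. Funct. Anal. Optim., 25 (2004), pp. 407–422.

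[AM] N. Alon and V. D. Milman, *Embedding of $\ell_\infty^k$ in finite dimensional Banach spaces*, Israel J. Math., 45 (1983), pp. 265–280.

[BSS] J. Batson, D. A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[DJT] J. Diestel, H. Jarchow and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, 1995.

[GG] D. J. H. Garling and Y. Gordon, *Relations between some constants associated with finite dimensional Banach spaces*, Israel J. Math., 9 (1971), pp. 346–361.

[GK] J. Grosberg and M. Krein, *Sur la décomposition des fonctionnelles en composantes positives*, Dokl. Akad. Nauk SSSR, 25 (1939), pp. 723–726.

[Go] Y. Gordon, *On p-absolutely summing constants of Banach spaces*, Israel J. Math., 7 (1969), pp. 151–163.

[HKL] T. C. Hu, V. Klee and D. Larman, *Optimization of globally convex functions*, SIAM J. Control Optim., 27 (1989), pp. 1026–1047. Numbering follows IMA Preprint 485.

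[JS] W. B. Johnson and G. Schechtman, *Computing p-summing norms with few vectors*, Israel J. Math., 87 (1994), pp. 19–31.

[K] V. Klee, *Extremal structure of convex sets*, Arch. Math., 8 (1957), pp. 234–240.

[Ph1] H. X. Phu, *Representation of bounded convex sets by rational convex hull of its gamma-extreme points*, Numer. Funct. Anal. Optim., 15 (1994), pp. 915–920.

[Ph2] H. X. Phu, *Some properties of globally δ-convex functions*, Optimization, 35 (1995), pp. 23–41.

[RR] V. Reis and T. Rothvoss, *Linear-size $\ell_1$ sparsifiers*, preprint, 2026. (Cited from memory, for attribution; no proof here depends on it.)

[RS] C. A. Rogers and G. C. Shephard, *The difference body of a convex body*, Arch. Math., 8 (1957), pp. 220–233.

[S1] S. J. Szarek, *On the best constants in the Khinchin inequality*, Studia Math., 58 (1976), pp. 197–208.

[S2] S. J. Szarek, *Computing summing norms and type constants on few vectors*, Studia Math., 98 (1991), pp. 147–156.

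[TJ] N. Tomczak-Jaegermann, *Computing 2-summing norm with few vectors*, Ark. Mat., 17 (1979), pp. 273–277.
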